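# Classification theorem for constraint sets on which subgradient extrapolation is a stepsize rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yu, Hu, Yang and Choy proposed a subgradient method for constrained quasi-convex optimization that takes a projected step of size $v$, extrapolates it by a factor $s$, and projects again. We ask when the outcome is just an ordinary projected subgradient step with some other stepsize. Let $s>1$, and let the constraint set be closed, convex and of dimension at least three. We prove that this happens for all feasible points and unit directions if and only if the set is a finite intersection of Euclidean balls and half-spaces with non-obtuse mutual angles, and no face of positive dimension has radius below $(s-1)v$. The equivalent stepsize is given explicitly. If the set is not such an intersection, then for fixed $s$ and every small $v$, some step lies at a distance of order at least $v^2$ from all ordinary steps with the same starting point and direction. The exponent is sharp, and no smoothness of the set is assumed. The same results hold for the tangent-cone conditional subgradient method, with its stepsize in place of $(s-1)v$. The classification fails in the plane.

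**KEYWORDS**

Quasi-convex programming; subgradient method; extrapolation; projection arc; ball polyhedron

## 1. Introduction

Quasi-convex programs arise in economics and management science, often as the optimization of a ratio, and large instances are commonly treated by subgradient methods. Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f$ is quasi-convex and continuous, and $X\subseteq\mathbb R^n$ is nonempty, closed and convex. Let $P$ be the Euclidean projection onto $X$. The standard subgradient method [8] selects a unit quasi-subgradient $g_k$, that is, a unit normal at $x_k$ to the strict sublevel set of $f$, and sets

$$x_{k+1}=P(x_k-t_kg_k). \tag{2}$$

This iteration may zig-zag near the boundary of $X$. Conditional subgradient methods [6,9] respond by adding a normal vector of $X$ to $g_k$. The choice that projects $-g_k$ onto the tangent cone $T(x_k)$ gives

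$$x_{k+1}=P\big(x_k+h_kP_{T(x_k)}(-g_k)\big). \tag{3}$$

To avoid computing normal vectors, Yu, Hu, Yang and Choy [11, Algorithm 4.1] introduced the iteration

$$y_k=P(x_k-v_kg_k),\qquad x_{k+1}=P\big(x_k+s_k(y_k-x_k)\big). \tag{4}$$

They derived its convergence from an abstract theorem, which was later supplemented with rates in [5]. They observed better numerical results for $s_k>1$, and left open whether (3) or (4) has a provable advantage against zig-zagging.

For $s_k\ge1$, the basic inequality [11, Lemma 4.1] for (4) is the same as that for (2) with $t_k=s_kv_k$. This suggests a prior question: *for which sets $X$ is (4) only a way of choosing the stepsize in (2)?* We allow $t_k$ to depend arbitrarily on the current data. The question is therefore whether $x_{k+1}$ always lies on the projection arc $\{P(x_k-tg_k):t>0\}$.

The closest earlier work concerns projection arcs on polyhedra. Gupta, Mortagy and Pokutta [4] described their piecewise linear structure. González-Sanz, Nutz and Riveros Valdevenito [3] characterized the polytopes for which the projection of a ray from the origin never leaves a face that it has entered. Ahunbay [1] compared projection arcs with projected gradient flows, under the sufficient condition that the set is smooth or is a polyhedron whose facet normals have nonpositive inner products. This angle condition goes back to Coxeter [2], and it also characterizes isotone projection cones [7]. Our sufficient condition, when restricted to polyhedra, is the same one, and we regard that case as close to these works. To our knowledge, they do not contain the curved solutions of the problem, the threshold, or the converse for general convex sets.

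The main contribution is a complete answer when $\dim X\ge3$ and $s>1$.

- Every step of (4) with parameters $(s,v)$ lies on its projection arc if and only if $X$ is a *non-obtuse ball polyhedron* and $(s-1)v\le\rho(X)$. Here $\rho(X)$ is the least radius of a face of positive dimension.
- If $X$ is not a non-obtuse ball polyhedron, the largest distance from a step to its arc is at least a constant times $v^2$, for fixed $s$ and all small $v$. Thus a deviation of order $o(v^2)$, even along one sequence $v\to0$, forces exact agreement for all small $v$.
- Both statements hold for (3), which is treated as the case $s=\infty$.

Section 2 collects notations and preliminary results. Section 3 states and proves the classification theorem. Section 4 applies it to the iterations above and to the question of zig-zagging.

## 2. Notations and preliminary results

Iterations (2)–(4) ignore the component of $g_k$ orthogonal to the affine hull of $X$. We therefore work in that hull and assume $\operatorname{int}X\ne\emptyset$, so that $n=\dim X$. Lemma 2.3(ii) below shows that the resulting shortening of $g_k$ is harmless.

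We write $T(x)$ and $N(x)$ for the tangent and normal cones of $X$. Recall that $w=P(q)$ if and only if $w\in X$ and $q-w\in N(w)$. A boundary point $z$ is *regular* if $N(z)$ is a ray, and its unit normal is then denoted by $\nu(z)$. The following facts are standard; see [10, Sections 23–25], in particular Theorems 25.5 and 25.6.

**Proposition 2.1.** *Let $p\in\partial X$.*

(i) *A unit vector $e$ satisfies $-e\in\operatorname{int}T(p)$ if and only if $p-\mu e\in\operatorname{int}X$ for some $\mu>0$. In this case $X$ is, near $p$, the epigraph in the direction $-e$ of a Lipschitz convex function on a ball of $e^\perp$, whose points of differentiability correspond to the regular points. If $p$ is regular, one can take $e=\nu(p)$.*

(ii) *The map $N$ has closed graph, and regular points are dense in $\partial X$. If $\nu(z)$ has only one cluster point as $z\to p$ through regular points, then $p$ is regular.*

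To treat (3) and (4) together, fix $\theta\in[0,1)$. For $x\in X$, put

$$X_\theta(x):=x+\theta^{-1}(X-x)\quad(\theta>0),\qquad X_0(x):=x+T(x),$$

$$M_\theta(x,u):=P\big(P_{X_\theta(x)}(x+u)\big).$$

If $\theta=1/s$, then $P_{X_\theta(x)}(x+u)=x+s(P(x+\theta u)-x)$. Hence (4) reads $x_{k+1}=M_{1/s_k}(x_k,-s_kv_kg_k)$, while (3) reads $x_{k+1}=M_0(x_k,-h_kg_k)$.

**Definition 2.2.** Let $h>0$. We call $M_\theta$ a *stepsize rule at length $h$* if, for all $x\in X$ and $\|u\|=h$, there is $t>0$ with $M_\theta(x,u)=P(x+tu)$. Its *deviation* is

$$D_\theta(h):=\sup_{x\in X,\ \|u\|=h}\ \inf_{t>0}\|M_\theta(x,u)-P(x+tu)\|.$$

To each pair $(x,u)$ we attach

$$q:=P_{X_\theta(x)}(x+u),\quad y:=x+\theta(q-x)\in X,\quad m:=x+u-q,\quad w:=P(q)=M_\theta(x,u). \tag{5}$$

**Lemma 2.3.** *The following assertions hold.*

(i) *One has $m\in N(y)$ and $\langle m,q-x\rangle\ge0$, with equality if $\theta=0$. Conversely, let $x\in X$, $q\in X_\theta(x)$ and $m\in N(x+\theta(q-x))$, with $m\perp q-x$ if $\theta=0$. Then $u:=q-x+m$ produces these $q$ and $m$ in (5).*

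(ii) *A stepsize rule at length $h$ is a stepsize rule at every smaller length.*

(iii) *If $K\ge0$ and $m+K(w-y)\in N(w)$, then*

$$u-\big(1-(1-\theta)K\big)(w-x)\in N(w). \tag{6}$$

*If moreover $(1-\theta)K<1$, then $w=P(x+tu)$ with $t=(1-(1-\theta)K)^{-1}$.*

**Proof.** (i) The normal cone of $X_\theta(x)$ at $q$ is $N(y)$ if $\theta>0$, and $N(x)\cap(q-x)^\perp$ if $\theta=0$.

(ii) The point $w$ has the form $P(x+tu)$ with $t>0$ exactly when $u$ belongs to the convex set $\{\alpha(w-x):\alpha>0\}+N(w)$. This set contains $q-x$. If $\|u\|<h$ and $m\neq0$, choose $\lambda>1$ with $\|q-x+\lambda m\|=h$. By (i) and the hypothesis, the set contains $q-x+\lambda m$, and hence it contains $u=q-x+m$.

(iii) Since $w-y=(1-\theta)(w-x)-\theta(q-w)$, the vector in (6) equals $m+K(w-y)+(1+\theta K)(q-w)$. □

We describe a ball with center $c$ and radius $R$ as $\{\psi\le0\}$, with $\psi(x)=(\|x-c\|^2-R^2)/(2R)$ and $\kappa=1/R$. For a half-space, $\psi$ is affine with unit gradient and $\kappa=0$. In both cases the Hessian of $\psi$ is $\kappa$ times the identity. For two such functions,

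$$\gamma_{ij}:=\langle\nabla\psi_i(x),\nabla\psi_j(x)\rangle-\kappa_i\psi_j(x)-\kappa_j\psi_i(x) \tag{7}$$

has zero gradient, so it does not depend on $x$. This is the classical inversive product. At a common boundary point it equals the inner product of the outer unit normals. Expanding $\psi_j$ about $x'$ gives

$$\langle\nabla\psi_i(x),\nabla\psi_j(x')\rangle=\gamma_{ij}+\kappa_i\psi_j(x)+\kappa_j\psi_i(x')-\tfrac12\kappa_i\kappa_j\|x-x'\|^2. \tag{8}$$

**Definition 2.4.** The set $X$ is a *non-obtuse ball polyhedron* if it is the intersection of a finite, possibly empty, family of balls and half-spaces $\{\psi_i\le0\}$ with $\gamma_{ij}\le0$ for all $i\ne j$.

For two balls the condition means $\|c_i-c_j\|^2\ge R_i^2+R_j^2$. For a ball and a half-space, it means that the center is not interior to the half-space. We write $I(y):=\{i:\psi_i(y)=0\}$. Since $\operatorname{int}X\ne\emptyset$, the gradients $\nabla\psi_i(y)$, $i\in I(y)$, generate $N(y)$.

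**Lemma 2.5.** *Let $X$ be a non-obtuse ball polyhedron, $y\in X$ and $\emptyset\ne I\subseteq I(y)$. Put $G:=(\gamma_{ij})_{i,j\in I}$ and $\kappa:=(\kappa_i)_{i\in I}$.*

(i) *The vectors $\nabla\psi_i(y)$, $i\in I$, are linearly independent, and $G^{-1}$ has nonnegative entries.*

(ii) *With $\kappa_I:=(\kappa^\top G^{-1}\kappa)^{1/2}$, one has $\sum_I\lambda_i\kappa_i\le\kappa_I\|\sum_I\lambda_i\nabla\psi_i(y)\|$ for all $\lambda$, with equality for $\lambda=G^{-1}\kappa$.*

(iii) *If $|I|<n$ and $\kappa_I>0$, then $S_I:=\{x:\psi_i(x)=0,\ i\in I\}$ is a sphere of dimension $n-|I|$ and radius $1/\kappa_I$.*

**Proof.** Note that $G$ is the Gram matrix of the gradients.

(i) This is the standard argument for Stieltjes matrices. Suppose $G\lambda\ge0$, and split $\lambda=\lambda^+-\lambda^-$ into its positive and negative parts. Then

$$0\le\langle\lambda^-,G\lambda\rangle\le-\langle\lambda^-,G\lambda^-\rangle,$$

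so $\sum\lambda_i^-\nabla\psi_i(y)=0$. Each gradient has a negative inner product with $x-y$ for $x\in\operatorname{int}X$, so $\lambda^-=0$. Thus $G\lambda\ge0$ implies $\lambda\ge0$, which gives both claims.

(ii) This is the Cauchy–Schwarz inequality for $G$.

(iii) Let $\lambda=G^{-1}\kappa$, $H=\sum\lambda_i\psi_i$ and $b=\nabla H(y)$. Then $\|b\|=\kappa_I$ and $H(x)=\langle b,x-y\rangle+\frac12\kappa_I^2\|x-y\|^2$. So $\{H=0\}$ is a sphere of radius $1/\kappa_I$ centered at $y-b/\kappa_I^2$. The functions $\psi_i-\kappa_i\kappa_I^{-2}H$ are affine, vanish at $y$, and have gradients orthogonal to $b$. Hence they vanish at the center, and they cut out $S_I$ as a great subsphere. Its dimension follows from (i). □

We define $\rho(X)$ as the infimum of $1/\kappa_I$ over all $y\in X$ and $I\subseteq I(y)$ with $1\le|I|<n$, where $1/0=+\infty$. By (i) and the implicit function theorem, each such $I$ is the exact active set of some point of $X$. Thus $\rho(X)$ is the least radius of a face of positive dimension, flat faces having infinite radius.

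**Example 2.6.** The following sets are non-obtuse ball polyhedra.

(i) Boxes, orthants, standard simplices, the cone $\{x_1\le\dots\le x_n\}$, and products of these sets. Here $\rho=+\infty$.

(ii) A ball of radius $R$ centered at the origin, and its intersection with the nonnegative orthant or with the cone in (i). Here $\rho=R$ for $n\ge2$.

(iii) The intersection of two balls of radius $R$ whose centers are at distance $d\in[\sqrt2R,2R)$. Here $\rho=\sqrt{R^2-d^2/4}$ for $n\ge3$.

## 3. Classification theorem

**Theorem 3.1.** *Let $X\subseteq\mathbb R^n$ be closed and convex with nonempty interior, and let $\theta\in[0,1)$.*

(i) *Suppose that $X$ is a non-obtuse ball polyhedron. Then $M_\theta$ is a stepsize rule at length $h$ if and only if*

$$(1-\theta)h\le\rho(X). \tag{9}$$

*Under (9), let $\|u\|=h$ and write $m=\sum_{i\in I(y)}\lambda_i\nabla\psi_i(y)$ in (5). Then $w=P(x+tu)$, where $t=1$ if $w=y$, and otherwise*

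$$t=\frac1{1-(1-\theta)K},\qquad K:=\sum_i\lambda_i\kappa_i\le \frac h{\rho(X)}. \tag{10}$$

(ii) *Suppose that $n\ge3$ and that $X$ is not a non-obtuse ball polyhedron. Then $M_\theta$ is not a stepsize rule at any length, and*

$$\liminf_{h\downarrow0}\frac{D_\theta(h)}{h^2}>0. \tag{11}$$

### 3.1. Non-obtuse ball polyhedra

The first lemma shows that extrapolation does not release an active constraint.

**Lemma 3.2.** *Let $X$ be a non-obtuse ball polyhedron, $y\in X$ and $i\in I(y)$. If $\langle\nabla\psi_i(y),q-y\rangle\ge0$, then $i\in I(P(q))$.*

**Proof.** Let $w=P(q)$ and suppose that $\psi_i(w)<0$. Then $q-w$ is a nonnegative combination of vectors $\nabla\psi_j(w)$ with $j\ne i$. By (8), $\langle\nabla\psi_i(y),q-w\rangle\le0$. Moreover,

$$\langle\nabla\psi_i(y),w-y\rangle=\psi_i(w)-\tfrac12\kappa_i\|w-y\|^2<0.$$

Adding the two inequalities contradicts the hypothesis. □

**Proof of Theorem 3.1(i).** Assume (9). If $w=y$, apply Lemma 2.3(iii) with $K=0$. Now let $w\ne y$ and $I:=\{i:\lambda_i>0\}$. We have

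$$\langle\nabla\psi_i(y),q-y\rangle\ge0\quad\text{for each }i\in I. \tag{12}$$

For $\theta>0$, this holds because $q-y$ is a positive multiple of $y-x$. For $\theta=0$, it follows from $q-y\in T(y)$ and $m\perp q-y$.

If $|I|=n$, then (12) and Lemma 2.5(i) give $q-y\in N(y)$, contrary to $w\ne y$. So $|I|<n$, and $K\le\|m\|/\rho(X)$ by Lemma 2.5(ii). Also $q\ne x$, since otherwise $w=x=y$. Lemma 2.3(i) then gives $\|m\|<h$, so $(1-\theta)K<1$.

By (12) and Lemma 3.2, $I\subseteq I(w)$. Therefore

$$m+K(w-y)=\sum_{i\in I}\lambda_i\nabla\psi_i(w)\in N(w), \tag{13}$$

and Lemma 2.3(iii) yields (10).

Conversely, suppose that (9) fails. Choose $y\in X$ such that $I:=I(y)$ satisfies $|I|<n$ and $(1-\theta)h\kappa_I>1$. We select $x$ and $q$ close to $y$ as follows.

- If $\theta>0$, take $x\in S_I\setminus\{y\}$ and $q=x+(y-x)/\theta$.
- If $\theta=0$, take $x=y$, and let $q-y\neq0$ be tangent to $S_I$ at $y$.

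Let $m=\sum_I\lambda_i\nabla\psi_i(y)$, where $\lambda$ is the positive multiple of $G^{-1}\kappa$ for which $u:=q-x+m$ has norm $h$. Lemma 2.3(i) applies, because $\lambda\ge0$. As $x$ and $q$ approach $y$, the number $K=\kappa_I\|m\|$ tends to $\kappa_Ih$. So we may assume $(1-\theta)K>1$.

Inequality (12) holds for all $i\in I$, and $w$ is close to $y$. Hence $I(w)=I$, and (13) and (6) hold. Moreover $w\ne x$, since $q-x$ is a nonzero element of $T(x)$.

If $w=P(x+tu)$ for some $t>0$, then $u-t^{-1}(w-x)\in N(w)$. The coefficient $1-(1-\theta)K$ in (6) is negative, so subtraction shows that $w-x$ is a linear combination of the $\nabla\psi_i(w)$, $i\in I$. Thus the chord from $x$ to $w$ is orthogonal to the sphere $S_I$ at $w$. This is impossible for two distinct points that are not antipodal. □

### 3.2. General convex sets

Throughout this subsection $n\ge3$, and we make the following assumption.

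**(A)** There are $h_k\downarrow0$ and $\eta_k>D_\theta(h_k)$ with $\eta_k=o(h_k^2)$.

We shall show that $X$ is then a non-obtuse ball polyhedron. The basic tool converts a small deviation into a relation between normals at nearby points.

**Lemma 3.3.** *Let $p\in\partial X$, and let $e\in N(p)$ be a unit vector with $-e\in\operatorname{int}T(p)$. There are $\varepsilon\in(0,\frac12]$ and $C>0$ with the following property. Let $z,w$ be regular points within $\varepsilon$ of $p$ with $\|\nu(w)-e\|\le\varepsilon$, put $r:=\|z-w\|$, and suppose that*

$$D_\theta(h)<\eta\le\varepsilon r,\qquad r\le\varepsilon h.$$

*Then there are $w'\in\partial X$ with $\|w'-w\|\le\eta$ and a nonzero $m'\in N(w')$ such that*

$$m'=\nu(z)+\alpha(w-z)+\beta\nu(w)+d,\qquad |\alpha|\le\frac Ch,\quad|\beta|\le\frac{Cr}h,\quad\|d\|\le\frac{C\eta}h. \tag{14}$$

*In particular, $\|m'-\nu(z)\|\le3Cr/h$.*

**Proof.** By Proposition 2.1(i) and convexity, there is $\delta>0$ such that

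$$z+\mu b\in X\quad\text{whenever }z\in X,\ \|z-p\|\le\delta,\ 0\le\mu\le\delta,\ \|b+e\|\le\delta. \tag{15}$$

Taking $b=-e+\delta\nu(z)$ gives $\langle\nu(z),e\rangle\ge\delta$. For $\varepsilon\le\delta/2$, it follows that $\langle\nu(z),\nu(w)\rangle\ge\delta/2$. Below, the implied constants depend only on $\delta$ and $\theta$, and $\varepsilon$ is small in terms of these.

We construct a step with intermediate point $z$ and endpoint $w$. Put

$$q:=w+\mu\nu(w),\qquad x:=z+\frac\theta{1-\theta}(z-q),$$

where $\mu\in[0,2r/\delta]$ is chosen as follows.

*Case 1: $\theta>0$.* Take $\mu=2r/\delta$. Then $z-q=\mu b$ with $\|b+e\|\le\delta$, so $x\in X$ by (15).

*Case 2: $\theta=0$.* Take $\mu=\langle\nu(z),z-w\rangle/\langle\nu(z),\nu(w)\rangle$. Then $x=z$ and $q-x\perp\nu(z)$, so $q-x\in T(x)$ because $z$ is regular.

In both cases $q\in X_\theta(x)$, $z=x+\theta(q-x)$ and $\|q-x\|=O(r)$. Choose $\lambda\ge h/2$ so that $u:=q-x+\lambda\nu(z)$ has norm $h$. Lemma 2.3(i) gives $M_\theta(x,u)=w$. Hence, for some $t>0$, the point $w':=P(x+tu)$ lies within $\eta$ of $w$.

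Next we bound $t$ from below. Since $\langle q-w,w-z\rangle\ge0$,

$$\langle w-x,w-z\rangle=r^2+\frac\theta{1-\theta}\langle q-z,w-z\rangle\ge r^2.$$

Replacing $w$ by $w'$ changes the left side by $O(r\eta)$. Using $x+tu-w'\in N(w')$ and $\langle\nu(z),w'-z\rangle\le0$, we obtain

$$\tfrac12r^2\le\langle w'-x,w'-z\rangle\le t\langle u,w'-z\rangle\le t\langle q-x,w'-z\rangle\le t\,O(r^2).$$

Thus $1/t=O(1)$. The vector $m':=(x+tu-w')/(t\lambda)$ belongs to $N(w')$, and it equals

$$\nu(z)+\frac1\lambda\left[\frac{1-1/t}{1-\theta}\big(w-z+\mu\nu(w)\big)+\frac\mu t\nu(w)+\frac{w-w'}t\right].$$

This proves (14). For small $\varepsilon$ we have $m'\ne0$, and so $w'\in\partial X$. □

**Lemma 3.4.** *Under (A), each regular point $p$ has a neighborhood in which $\partial X$ coincides with a sphere or a hyperplane.*

**Proof.** Let $e=\nu(p)$, let $\varepsilon$ be given by Lemma 3.3, and let $\phi$ be the convex function of Proposition 2.1(i). We work so close to $p$ that all unit normals are within $\varepsilon$ of $e$ and all subgradients of $\phi$ have norm at most $1$. The correspondence between unit normals and subgradients is then bi-Lipschitz. All estimates below are uniform on a fixed neighborhood of $p$, as $k\to\infty$.

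*Step 1: continuity of the normal.* Put $\ell:=\eta_k/\varepsilon$. Let $\zeta$ be a point of differentiability of $\phi$, and let $z$ be the boundary point above it. Consider a cube in $e^\perp$ with center $\zeta$ and half-side $4\ell$.

For each vertex, choose a point of differentiability within $\ell$ of it. Apply Lemma 3.3 with $h=h_k$, $\eta=\eta_k$ and $w$ the boundary point above the chosen point. This is allowed for large $k$, since $3\ell\le r=O(\ell)$. We obtain a point within $2\ell$ of the vertex at which $\phi$ has a subgradient within $O(\ell/h_k)$ of $\nabla\phi(\zeta)$.

At the points so obtained, the nonnegative convex function

$$\tilde\phi:=\phi-\phi(\zeta)-\langle\nabla\phi(\zeta),\cdot-\zeta\rangle$$

is $O(\ell^2/h_k)$, by the subgradient inequality. Their convex hull contains the ball of radius $2\ell$ about $\zeta$, so the same bound holds on that ball. Consequently, the subgradients of $\tilde\phi$ on the ball of radius $\ell$ are $O(\ell/h_k)=o(h_k)$.

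The points $\zeta$ are dense and $\eta_k\le\ell/2$. We conclude that any two unit normals, at boundary points near $p$ at distance at most $\eta_k$, differ by $o(h_k)$. In particular, all boundary points near $p$ are regular, and $\phi$ is of class $C^1$ there.

*Step 2: normal lines are pairwise coplanar.* Suppose that $\varepsilon h_k/4\le\|z-w\|\le\varepsilon h_k$. In (14) we have $d=o(h_k)$, and Step 1 gives $\nu(w')=\nu(w)+o(h_k)$. Therefore

$$\operatorname{dist}\big(\nu(z),\operatorname{span}\{\nu(w),z-w\}\big)=o(h_k). \tag{16}$$

Fix distinct boundary points $z,z'$ sufficiently close to $p$. Write the boundary as the graph of a $C^1$ convex function $\varphi$ over the tangent hyperplane at $z$, with $\nabla\varphi(0)=0$ and $\|\nabla\varphi\|\le1$. The point $z'$ lies above $La$ for some unit vector $a$ and some $L>0$.

Divide $[0,La]$ into $J=O(1/h_k)$ equal parts of length between $\varepsilon h_k/4$ and $\varepsilon h_k/2$. Denote the nodes by $\xi_0,\dots,\xi_J$ and the boundary points above them by $z_0,\dots,z_J$. Put $m_j:=(\nabla\varphi(\xi_j),-1)$. By (16), there are scalars $\omega_j,\alpha_j$ with

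$$m_{j+1}=\omega_jm_j+\alpha_j(z_{j+1}-z_j)+o(h_k). \tag{17}$$

Let $\tau_j:=\langle\nabla\varphi(\xi_j),a\rangle$, and let $\sigma_j$ be the slope of the chord from $z_j$ to $z_{j+1}$. By convexity, $0\le\tau_j\le\sigma_j\le\tau_{j+1}\le1$. The vector $(\sigma_ja,-1)$ is orthogonal to the chord, and pairing it with (17) gives

$$1+\sigma_j\tau_{j+1}=\omega_j(1+\sigma_j\tau_j)+o(h_k).$$

Hence $|\omega_j|\le1+\tau_{j+1}-\tau_j+o(h_k)$. Every product of consecutive $|\omega_j|$ is therefore at most $\exp(1+o(1))$.

Now let $b\perp a$ be a unit vector in the tangent hyperplane, and put $b_j:=\langle\nabla\varphi(\xi_j),b\rangle$. Pairing (17) with $(b,0)$ gives $b_{j+1}=\omega_jb_j+o(h_k)$. Since $b_0=0$, we get $|b_J|\le J\,o(h_k)\to0$. But $b_J=\langle\nabla\varphi(La),b\rangle$ does not depend on $k$, so it is zero. Thus $\nu(z')\in\operatorname{span}\{\nu(z),z'-z\}$, and the normal lines at $z$ and $z'$ are coplanar.

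*Step 3: conclusion.* We use the classical fact that pairwise intersecting lines in projective space either share a point or lie in one plane. Indeed, let two of them meet at $c$ and span a plane. Every line of the family that misses $c$ lies in this plane. If there is such a line, then every line through $c$ meets it and also lies in the plane.

Our normal lines cannot all lie in one plane. A plane containing the normal line at $p$ projects along $e$ onto a line, whereas the boundary near $p$ projects onto an open set of dimension $n-1\ge2$. So the normal lines share a point $c$. If $c$ is finite, then $\|z-c\|$ has zero derivative along the boundary and is locally constant. If $c$ is at infinity, then $\nu$ is locally constant. □

By Lemma 3.4, the regular points form a relatively open subset of $\partial X$. Each connected component $\Sigma$ of this set is a relatively open subset of one sphere or hyperplane $S=\{\psi=0\}$, and convexity gives $\nu=\nabla\psi$ on $\Sigma$. The points of $\overline\Sigma\setminus\Sigma$ are not regular. Let $\pi$ be the nearest point map onto $S$, defined except at the center of a sphere.

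**Lemma 3.5.** *Under (A), the following assertions hold for each component $\Sigma$.*

(i) *If $p\in\overline\Sigma$ and $-\nabla\psi(p)\in\operatorname{int}T(p)$, then $p\in\Sigma$.*

(ii) *One has $\psi\le0$ on $X$, and $\pi(x)\in\overline\Sigma$ for each $x\in X$ at which $\pi$ is defined.*

**Proof.** (i) Suppose that $p\notin\Sigma$. Take $w_0\in\Sigma$ close to $p$, and replace $p$ by a point of $S\setminus\Sigma$ nearest to $w_0$. The new point still satisfies the hypothesis, because $p-\mu\nabla\psi(p)\in\operatorname{int}X$ is an open condition. If $w\neq p$ lies on the shortest geodesic of $S$ from $w_0$ to $p$, then every point of $S$ at distance less than $\|w-p\|$ from $w$ belongs to $\Sigma$.

Put $e=\nabla\psi(p)\in N(p)$. Let $\bar\nu$ be any cluster point of $\nu(z)$ as $z\to p$ through regular points. Fix $\delta\in(0,\varepsilon/2)$, where $\varepsilon$ is given by Lemma 3.3. For large $k$, choose $w$ on the geodesic with $\|w-p\|=\delta h_k$. Choose a regular point $z$ with $\|z-p\|\le\delta h_k/2$ and $\|\nu(z)-\bar\nu\|\le\delta$. Lemma 3.3 provides $w'\in\partial X$ within $\eta_k$ of $w$, and $m'\in N(w')$ with $\|m'-\bar\nu\|\le(5C+1)\delta$.

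Near $p$, both $\partial X$ and $S$ are Lipschitz graphs over $e^\perp$. The point of $S$ with the same projection as $w'$ is within $O(\eta_k)=o(h_k)$ of $w$. It therefore lies in $\Sigma$, and so it equals $w'$. Hence $m'$ is a positive multiple of $\nabla\psi(w')$, which tends to $e$. Letting $k\to\infty$ and then $\delta\to0$ gives $\bar\nu=e$. By Proposition 2.1(ii), $p$ is regular, a contradiction.

(ii) By continuity, it suffices to consider $x\in\operatorname{int}X$ different from the center. Choose $w\in\Sigma$ not antipodal to $\pi(x)$, and follow the shortest geodesic of $S$ from $w$ to $\pi(x)$. Suppose that it has a first point $p$ outside $\Sigma$, and let $a$ be its unit velocity there. Then $-a\in T(p)$.

The point $x$ lies in the plane through $p$ spanned by $a$ and $\nabla\psi(p)$, and its projection $\pi(x)$ has not yet been passed. Hence

$$x-p=\alpha a-\beta\nabla\psi(p)\quad\text{with }\alpha\ge0.$$

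Here $\beta>0$, because $x\in\operatorname{int}X$ and $\nabla\psi(p)\in N(p)$. It follows that

$$-\beta\nabla\psi(p)=(x-p)+\alpha(-a)\in\operatorname{int}T(p),$$

contrary to (i). So $\pi(x)\in\Sigma$. Finally, $x-\pi(x)$ is parallel to $\nu(\pi(x))$ and has a negative inner product with it, which gives $\psi(x)<0$. □

**Lemma 3.6.** *Under (A), $X$ is a non-obtuse ball polyhedron.*

**Proof.** Let $\Sigma_i\neq\Sigma_j$ be two components. We first show that $\gamma_{ij}\le0$.

Take $x\in\Sigma_j$ at which $\pi_i$ is defined. By Lemma 3.5(ii), $\pi_i(x)$ lies in $\overline{\Sigma_i}$, which is disjoint from $\Sigma_j$. So $\pi_i(x)-x$ is a positive multiple of $\nabla\psi_i(x)$. Since $\pi_i(x)\in X$, we obtain $\langle\nabla\psi_i(x),\nabla\psi_j(x)\rangle\le0$. By (7) and continuity,

$$\gamma_{ij}+\kappa_j\psi_i(x)\le0\quad\text{for all }x\in\overline{\Sigma_j}. \tag{18}$$

This settles the case $\kappa_j=0$, and by symmetry the case $\kappa_i=0$.

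Now let both surfaces be spheres, and let $x$ maximize $\|\cdot-c_i\|$ on $\overline{\Sigma_j}$. By (18), it suffices to prove that $\delta:=R_i-\|x-c_i\|$ is zero. Suppose that $\delta>0$, and put $p:=\pi_i(x)\in X$. If $p\ne c_j$, then $x':=\pi_j(p)\in\overline{\Sigma_j}$ satisfies

$$\delta\le\operatorname{dist}(x',S_i)\le\|x'-p\|\le\|x-p\|=\delta,$$

so $x'=x$. Thus, whether or not $p=c_j$, the points $c_i,c_j,x$ are collinear. Hence $x$ is either the unique point of $S_j$ nearest to $c_i$, or a farthest one. The first alternative contradicts the choice of $x$. The second places the $j$th ball in the interior of the $i$th, contrary to $p\in X\cap S_i$. Therefore $\gamma_{ij}\le0$.

By (8) and Lemma 3.5(ii), unit normals taken from different components have nonpositive inner products. Such a family in $\mathbb R^n$ has at most $2n$ members, so there are finitely many components.

Put $Y:=\bigcap_i\{\psi_i\le0\}\supseteq X$. Regular points are dense, so $\partial X\subseteq\bigcup_iS_i$. The connected set $\operatorname{int}Y$ thus meets $X$ and misses $\partial X$. It is therefore contained in $X$, and $X=Y$. □

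**Proof of Theorem 3.1(ii).** If (11) fails, then (A) holds, and Lemma 3.6 gives a contradiction. If $M_\theta$ were a stepsize rule at some length, Lemma 2.3(ii) would give $D_\theta(h)=0$ for all small $h$, contrary to (11). □

**Remark 1.** (i) *The exponent in (11) is sharp.* Suppose that all boundary points are regular and that $\nu$ is $\Lambda$-Lipschitz. If $m=0$ in (5), then $w=P(x+u)$. Otherwise $\langle m,q-y\rangle\ge0$ shows that $q\notin\operatorname{int}X$, so $w\in\partial X$. Then $w=P(q+\|m\|\nu(w))$, while $x+u=q+\|m\|\nu(y)$. Hence

$$\|w-P(x+u)\|\le\Lambda\|m\|\,\|w-y\|\le\Lambda\|m\|\,\|q-y\|\le\Lambda h^2.$$

For an ellipsoid other than a ball, with $n\ge3$, the deviation is therefore exactly of order $h^2$.

(ii) *The assumption $n\ge3$ is needed.* Let $X\subset\mathbb R^2$ be compact, with a $C^2$ boundary of curvature at most $1/R$. We claim that $M_\theta$ is a stepsize rule whenever $(1-\theta)h\le R$.

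If $m\in N(w)$, apply Lemma 2.3(iii) with $K=0$. Otherwise $\|m\|<h$ and $\langle m,w-y\rangle<0\le\langle m,q-y\rangle$. So $\langle m,q-w\rangle>0$, and the normal turns through an angle $\alpha\in(0,\pi/2)$ from $y$ to $w$. Let $a$ be the unit tangent at $w$ pointing away from $y$. The curvature bound gives $\langle a,w-y\rangle\ge R\sin\alpha$. With

$$K:=\frac{\|m\|\sin\alpha}{\langle a,w-y\rangle}<\frac hR,$$

the vector $m+K(w-y)$ is a positive multiple of $\nu(w)$, and Lemma 2.3(iii) applies. In particular, the classification fails for ellipses.

(iii) *The case $0<s<1$ is degenerate.* Let $n\ge2$ and $X\ne\mathbb R^n$, and take $y\in\partial X$ with a unit normal $e$. Choose an interior point $x$ near $y$ with $y-x$ not parallel to $e$, and a unit $g$ with $x-vg\in y+(0,\infty)e$. The next iterate $x+s(y-x)$ is interior and lies off the line $x+\mathbb Rg$. It is therefore not on the projection arc.

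## 4. Applications to subgradient methods

### 4.1. Equivalent stepsizes

In the notation of (4), one has $\theta=1/s$, $h=sv$ and $(1-\theta)h=(s-1)v$. Theorem 3.1 then takes the following form.

**Theorem 4.1.** *The following assertions hold for problem (1).*

(i) *Let $X$ be a non-obtuse ball polyhedron. Let $\{x_k\}$ be generated by (4) from $x_0\in X$, with $s_k>1$ and $(s_k-1)v_k<\rho(X)$. Then $\{x_k\}$ is generated by (2), with the same $g_k$ and with stepsizes satisfying*

$$s_kv_k\le t_k\le\frac{s_kv_k}{1-(s_k-1)v_k/\rho(X)}.$$

*The same holds for (3) when $h_k<\rho(X)$, with $h_k\le t_k\le h_k/(1-h_k/\rho(X))$.*

(ii) *Let $\dim X\ge3$, let $X$ not be a non-obtuse ball polyhedron, and fix $s>1$. There is $\varepsilon_0>0$ such that, for every sufficiently small $v>0$, some convex, coercive, $1$-Lipschitz $f$ and some $x_0\in X$ give a first iterate of (4) satisfying*

$$\|x_1-P(x_0-tg_0)\|\ge\varepsilon_0v^2\quad\text{for all }t>0.$$

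*The same holds for (3) with $h_0=v$.*

**Proof.** Assertion (i) follows from (10). For (ii), choose $x_0$ and $u$ attaining half the supremum in $D_\theta(h)$, and put $f(x)=\|x-x_0-u\|$. The only unit quasi-subgradient of $f$ at $x_0$ is $-u/\|u\|$. The claim now follows from (11). □

For a ball of radius $R$, formula (10) gives

$$t_k=\frac{s_kv_k}{1-(s_k-1)\operatorname{dist}(x_k-v_kg_k,X)/R}.$$

On the sets of Example 2.6(i), it gives $t_k=s_kv_k$.

The boundary of a non-obtuse ball polyhedron lies in finitely many spheres and hyperplanes, and the normals of its distinct flat facets have nonpositive inner products. In dimension at least three, assertion (ii) therefore covers non-spherical ellipsoids, second-order cones and the $\ell_1$-ball.

It also covers the Cobb-Douglas constraint set $\{x\ge0:Bx\ge b\}$ used in [11], when $n\ge3$, all entries of $B$ are positive, and some $b_i>0$. This set has a coordinate facet and a facet given by a row of $B$, and their normals have a positive inner product.

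### 4.2. Zig-zagging

Under the conditions of Theorem 4.1(i), any zig-zagging avoided by (3) or (4) is also avoided by (2) with the stepsizes stated there. The next example shows that, at an obtuse corner, extrapolation can achieve what no choice of stepsizes achieves.

**Example 4.2.** Fix an integer $J\ge1$ and put $\epsilon=1/(10J)$. Let

$$X=\{(a,b):|a|+2|b|\le2\},\qquad f(a,b)=|b-\tfrac25|+\epsilon|a-\tfrac65|,\qquad x_0=(-2,0).$$

Use only the normalized subgradients $(\pm\epsilon,\pm1)/\sqrt{1+\epsilon^2}$, at least one of which is available at every point.

For (4), take $v_0=6$ and $s_0=2$. The vector $x_0-6g_0-(0,1)$ lies in the cone generated by $(\pm1,2)$, so $y_0=(0,1)$. Thus $x_1=P(2,2)=(\frac65,\frac25)$, which is the unique solution.

For (2), write a step as $(a',b')=P((a,b)+t(\pm\epsilon,\pm1))$, with $t>0$ arbitrary. If $a'>0$, the projection residual $(m_1,m_2)\in N(a',b')$ satisfies $m_1\ge|m_2|/2\ge\max\{t-2,0\}/2$. Hence

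$$a'\le a+\epsilon t-\tfrac12\max\{t-2,0\}\le a+2\epsilon.$$

By induction, the first coordinate of $x_k$ is at most $2k\epsilon$. So the first $J$ iterates of (2) stay at distance at least $1$ from the solution, whatever the stepsizes.

The example is tailored to the extrapolated step, and it does not imply a better worst-case rate for (4).

## 5. Conclusion

For closed convex sets of dimension at least three and $s>1$, we determined exactly when the extrapolated subgradient step is an ordinary step with another stepsize. The set must be a non-obtuse ball polyhedron, and $(s-1)v$ must not exceed the least radius of its faces of positive dimension. On sets outside this class, the largest deviation from the projection arc is at least quadratic in small stepsizes. The same description applies to the tangent-cone conditional subgradient method.

These results locate the constraint sets on which the two methods can offer more than a stepsize rule. It remains open whether, on such sets, they are faster than the standard method for a broad class of objectives.
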